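# Asymptotically efficient unbiased Monte Carlo for repeatedly nested expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The READ estimator of Syed and Wang computes a smooth repeatedly nested expectation of fixed depth $D$ without bias, to root-mean-square error $\varepsilon$, at expected cost $O(\varepsilon^{-2})$. We determine the best possible constant in this bound, for each instance and each depth. It equals $\sigma_*^2$, where $\sigma_*$ is an explicit weighted sum of conditional standard deviations. We construct an unbiased estimator with cost $(\sigma_*^2+o(1))\varepsilon^{-2}$. We also prove that no algorithm, even a biased and fully adaptive one, does better in the local minimax sense. No smoothness in the state variables is needed, and the upper bound also covers optimal stopping under a weak margin condition. For 1-Lipschitz problems with values in $[-1,1]$, the constant is at most $(D+1)^2$, whereas one call of READ costs more than $2^{D(D-3)/2}$. If the simulator reveals its random numbers, the cost falls to $o(\varepsilon^{-2})$.

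## 1 Introduction

An unbiased Monte Carlo estimator with variance $V$ and expected cost $K$ reaches root-mean-square error (rMSE) $\varepsilon$ at cost about $VK\varepsilon^{-2}$. Estimators that converge at the canonical rate are therefore compared through the product $VK$ (Glynn & Whitt, 1992). For an ordinary expectation with a black-box sampler, the benchmark is the variance of the integrand. This paper finds the corresponding benchmark for repeatedly nested expectations (RNEs).

Fix $D\ge1$, a process $(y^{(0)},\dots,y^{(D)})$ with law $\pi$, and real functions $g_0,\dots,g_D$. Following Rainforth et al. (2018), the RNE $\gamma_0$ is defined by the backward recursion
$$
G_D=g_D(y^{(0:D)}),\qquad \gamma_d=\mathbf E[G_d\mid y^{(0:d-1)}],\qquad G_{d-1}=g_{d-1}(y^{(0:d-1)},\gamma_d).
$$
Such quantities include values of optimal stopping problems, credit valuation adjustments and outputs of nested probabilistic programs.

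Nested sample averages converge at a rate that deteriorates with $D$. Syed & Wang (2023) removed this dependence by applying randomized multilevel Monte Carlo (rMLMC) recursively. Their main result, Theorem 2.2, concerns functions $g_d$ with a bounded second derivative in the last argument. It gives an unbiased estimator, READ, with finite $V$ and $K$. It leaves open how small $VK$ can be, and for READ the cost $K$ alone exceeds $2^{D(D-3)/2}$ (Section 3.2).

Let $a_d$ be the derivative of $g_d$ in its last argument at $\gamma_{d+1}$, and put
$$
A_d=\prod_{j<d}a_j,\qquad \sigma_d^2=\operatorname{Var}(G_d\mid y^{(0:d-1)}),\qquad
\sigma_*=\sum_{d=0}^D\mathbf E\big[|A_d|\,\sigma_d\big].\tag{1}
$$
We strengthen the theorem of Syed and Wang in four ways.

- **The constant.** An exactly unbiased estimator reaches rMSE $\varepsilon$ at expected cost at most $(\sigma_*^2+o(1))\varepsilon^{-2}$ (Theorem 2.1 and Corollary 2.2).
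- **Optimality.** No algorithm has a smaller constant throughout a shrinking neighbourhood of $\pi$. In the smooth case, with slightly more moments, our estimator attains $\sigma_*^2$ throughout that neighbourhood (Theorem 2.3).
- **The assumptions.** We need only a Hölder expansion of $g_d$ at the true value $\gamma_{d+1}$, so kinks are allowed.
- **Explicit simulators.** If the random numbers used by the simulator are visible, an unbiased estimator has cost $o(\varepsilon^{-2})$ (Corollary 2.4).

As in Syed & Wang (2023), the instance and $D$ are fixed while $\varepsilon\to0$.

The remainder of this section covers related work, notation and assumptions. Section 2 presents the estimator and its guarantees, Section 3 evaluates $\sigma_*$ in examples, and Section 4 discusses limitations. The longer proofs are in the Appendix.

### 1.1 Related work

The rMLMC method is due to McLeish (2011), Rhee & Glynn (2015) and Blanchet & Glynn (2015). Zhou et al. (2023) used it recursively for optimal stopping, and Syed & Wang (2023) for general RNEs. Şen et al. (2026) use truncated versions to obtain cost $O(\varepsilon^{-2})$ for smooth functions and $O(\varepsilon^{-2}\log^{2D}(1/\varepsilon))$ for Lipschitz ones. Sun et al. (2026) give a derandomized version and a quantum speedup. For one nesting and non-smooth functions, minimax orders under adaptive sampling are studied by Nguyen (2027) and in two preprints of Dewasurendra discussed there. To our knowledge, none of this work identifies the optimal constant.

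Our construction borrows several ideas.

- Algorithm 1 is a variant of READ. Starting a multilevel sum from a large batch is a known device; see, for example, Nguyen (2027, §4.1).
- Linearizing around learned regression functions is the one-step correction of semiparametric statistics. Chernozhukov et al. (2022) develop it for nested functionals. In that literature the remainder is neglected, which requires convergence rates for the regressions.
- We realize Neyman allocation by splitting and Russian roulette. Learned rules of this kind are used for linear problems by Rath et al. (2022).
- The lower bound uses the van Trees inequality (Gill & Levit, 1995). Armstrong (2022) similarly uses one least favourable submodel against all adaptive experimental designs.

The new point is that the remainder of the linearization can be estimated *without bias, at vanishing cost and with vanishing variance*, however slowly the regressions converge.

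### 1.2 Notations

Each $y^{(d)}$ lies in $\mathbf R^M$. We write $y^{(0:d)}=(y^{(0)},\dots,y^{(d)})$, with $y^{(0:-1)}$ empty, and $\pi_d(\cdot\mid y^{(0:d-1)})$ for the conditional law of $y^{(d)}$. We abbreviate
$$
g_d(z)=g_d(y^{(0:d)},z),\qquad \mathbf E_d[\,\cdot\,]=\mathbf E[\,\cdot\mid y^{(0:d-1)}],\qquad [x]_c=\max\{-c,\min\{x,c\}\}.
$$
The norm $\|\cdot\|_p$ averages over a trajectory with law $\pi$ and any other randomness present. The letter $C$ denotes constants that depend only on $D$, on the exponents in the LHE condition below, and on upper bounds for the norms in that condition.

### 1.3 Assumptions

Given any history $y^{(0:d-1)}$, a simulator returns a fresh draw from $\pi_d(\cdot\mid y^{(0:d-1)})$. *Cost* means the total number of simulator calls, at all depths. The functions $g_d$ are Borel, and for $d<D$ they are continuous in the last argument.

An instance satisfies the **last-component Hölder expansion condition (LHE)** if there are exponents $2\le p_0<\dots<p_D<\infty$ and $\alpha_d\in(0,1]$, with $(1-\alpha_d)p_d<2$, such that the following hold.

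1. For $d<D$ there are functions $a_d,\rho_d$ of $y^{(0:d)}$ such that, almost surely,
$$
|g_d(\gamma_{d+1}+u)-G_d-a_du|\le\rho_d|u|^{1+\alpha_d}\quad\text{for all }u\in\mathbf R.\tag{2}
$$
2. $G_d\in L^{p_d}$ for $d\le D$. For $d<D$, $a_d\in L^{t_d}$ and $\rho_d\in L^{v_d}$, where
$$
\frac1{t_d}=\frac1{p_d}-\frac1{p_{d+1}},\qquad \frac1{v_d}=\frac1{p_d}-\frac{1+\alpha_d}{p_{d+1}}\ge0 .
$$

By Hölder's inequality, every random variable $X$ then satisfies
$$
\|g_d(\gamma_{d+1}+X)-G_d-a_dX\|_{p_d}\le C\|X\|_{p_{d+1}}^{1+\alpha_d},\qquad \|a_dX\|_{p_d}\le C\|X\|_{p_{d+1}}.\tag{3}
$$
Moreover $\sum_{j<d}1/t_j+1/p_d=1/p_0$, so $A_d\sigma_d\in L^{p_0}$ and $\sigma_*<\infty$.

The next lemma relates LHE to the two conditions of Syed and Wang. These are LBS, meaning $|g_d''(z)|\le L$, and LBL, meaning $|g_d(x)-g_d(z)|\le L|x-z|$, each for all $d<D$ and all arguments.

**Lemma 1.1.**

*(a) Suppose LBS holds and, for some $p\ge2$, the norms $\|g_D\|_{2^Dp}$, $\|g_d(0)\|_{2^dp}$ and $\|g_d'(0)\|_{2^{d+1}p}$ $(d<D)$ are finite. Then LHE holds with $p_0=p$.*

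*(b) Suppose LBL holds, and $g_D$ and all $g_d(0)$ lie in $L^p$ for some $p>2$. Suppose also that, for some $\beta\in(0,1]$, (2) holds with right side $\tilde\rho_d|u|^{1+\beta}$, where $\mathbf E\tilde\rho_d^{\,\beta}<\infty$. Then LHE holds with some $p_0>2$.*

Part (a) with $p=2$ is the setting of Theorem 2.2 of Syed & Wang (2023). That theorem does not list conditions on $g_d(0)$ and $g_d'(0)$, but it needs conditions of this kind. For instance, take $D=1$ and $g_0(z)=y^{(0)}z$, with $y^{(0)}$ Cauchy and $g_1$ an independent standard Gaussian. Then READ is not integrable.

## 2 Algorithm, estimator, and theoretical results

### 2.1 Preliminary analysis

Let $m_d(y^{(0:d-1)})$ and $b_d(y^{(0:d)})$ be any bounded functions, thought of as guesses for $\gamma_d$ and $a_d$. Put $B_d=\prod_{j<d}b_j$ and $\xi_D=g_D-m_D$. For $d<D$ put
$$
\xi_d=g_d(m_{d+1})-m_d,\qquad \zeta_d=G_d-g_d(m_{d+1})-b_d(\gamma_{d+1}-m_{d+1}).
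$$
Then $\gamma_D-m_D=\mathbf E_D\xi_D$, and $\gamma_d-m_d=\mathbf E_d[\xi_d+\zeta_d+b_d(\gamma_{d+1}-m_{d+1})]$ for $d<D$. Multiplying by $B_d$, taking expectations and summing gives the exact identity
$$
\gamma_0=m_0+\sum_{d=0}^D\mathbf E[B_d\xi_d]+\sum_{d=0}^{D-1}\mathbf E[B_d\zeta_d].\tag{4}
$$

The following informal reasoning motivates the algorithm; the proof is in Appendix B. The first sum in (4) contains no nesting. Suppose the guesses are exact and we draw $y^{(d)}$ with intensity $w_d(y^{(0:d-1)})$ relative to $\pi$. The cost is then $\sum_d\mathbf Ew_d$ and the variance is $\sum_d\mathbf E[A_d^2\sigma_d^2/w_d]$. Both equal $\sigma_*$ when $w_d=|A_d|\sigma_d$.

The second sum is nested, but its linear part has been removed. With good guesses, an rMLMC estimator started from a batch of size $k$ has cost $O(k)$ and second moment $o(1/k)$. If we run it with probability $\eta/k$ and reweight, it adds $O(\eta)$ to the cost and $o(1)/\eta$ to the variance. Both can be made small.

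### 2.2 Guided rMLMC algorithm for general $D$

Let $q_j=2^{-j}/(j(j+1))$ for $j\ge1$, and $q_0=1-\sum_{j\ge1}q_j$. Then $\sum_j2^jq_j\le2$.

> **Algorithm 1: an unbiased estimator of $G_d$.** *Input:* $y^{(0:d)}$ and a batch size $k$.
>
> 1. If $d=D$, return $\hat G_D=g_D(y^{(0:D)})$.
> 2. Draw $N$ with $\mathbf P(N=j)=q_j$. Independently for $i=1,\dots,k2^N$, draw $y^{(d+1)}$ and let $Z_i$ be the output $\hat G_{d+1}$ of Algorithm 1 at $y^{(0:d+1)}$ with batch size 1.
> 3. Let $\bar Z_i$ be the mean of $Z_1,\dots,Z_i$, and $\bar Z_i'$ the mean of $Z_{i+1},\dots,Z_{2i}$. Define $\Delta_0=0$ and, for $j\ge1$,
> $$\Delta_j=g_d(\bar Z_{k2^j})-\tfrac12g_d(\bar Z_{k2^{j-1}})-\tfrac12g_d(\bar Z'_{k2^{j-1}}).$$
> 4. Return $\hat G_d=g_d(\bar Z_k)+\Delta_N/q_N$, together with $\bar Z_k$.

The main routine takes *guides*, which are bounded functions $m_d$ and $s_d\ge0$ of $y^{(0:d-1)}$ meant to approximate $\gamma_d$ and $\sigma_d$. It also takes an integer $k\ge1$ and a number $\eta\in(0,1]$. From these it forms
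$$
b_d=\big[\,k\{g_d(m_{d+1}+1/k)-g_d(m_{d+1})\}\,\big]_k,\qquad w_d=|B_d|s_d+\eta,\qquad w_{-1}=1 .
$$
Note that $w_d$ depends only on $y^{(0:d-1)}$.

> **Algorithm 2: the guided estimator.** *Input:* guides, $k$ and $\eta$.
>
> 1. Grow a tree from the empty history. For $d=0,\dots,D$, give each node $y^{(0:d-1)}$ a number $\lfloor\lambda\rfloor+\mathrm{Bernoulli}(\lambda-\lfloor\lambda\rfloor)$ of children, where $\lambda=w_d/w_{d-1}$. Each child $y^{(0:d)}$ is obtained by one simulator call and has score $B_d\xi_d/w_d$. Let $T$ be the sum of all scores and $\nu$ the number of calls.
> 2. With probability $1-\eta/k$, set $Q=0$. Otherwise draw a fresh trajectory $y^{(0:D-1)}$, run Algorithm 1 with batch size $k$ at each $y^{(0:d)}$, $d<D$, and set
> $$\hat\zeta_d=\hat G_d-g_d(m_{d+1})-b_d(\bar Z_k-m_{d+1}),\qquad Q=\frac k\eta\sum_{d<D}B_d\hat\zeta_d .$$
> 3. Return $W=m_0+T+Q$, and record the loss $\Lambda=(W-m_0)^2+\nu+2^{D+3}\eta$.

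The inputs come from a pilot run of size $\ell\ge2$. Let $\kappa=\lceil\log\ell\rceil$. Partition $\mathbf R^n$ into the dyadic cubes of side $2^{-j}$ in $[-j,j)^n$ and the complement of $[-j,j)^n$, using the largest $j$ that gives at most $\sqrt\ell$ cells. For $n=0$ there is one cell. Given $\ell$ samples of a pair $(Y,X)$, the *histogram of $X$ on $Y$* assigns to each cell the average of $[X]_\kappa$ over the samples with $Y$ in that cell. Empty cells get the value $0$.

> **Algorithm 3: the pilot run.** *Input:* $\ell$.
>
> 1. For each $d\le D$, repeat the following $\ell$ times. Draw $y^{(0:d)}$, and let $X_d,X_d'$ be two independent outputs $\hat G_d$ of Algorithm 1 there, with batch size 1. Redraw $y^{(d)}$ given $y^{(0:d-1)}$, and let $X_d''$ be such an output at the new point.
> 2. Let $m_d$ be the histogram of $X_d$ on $y^{(0:d-1)}$. Let $s_d^2$ be the positive part of the histogram of $X_d(X_d'-X_d'')$ on $y^{(0:d-1)}$.
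> 3. For each $(k,\eta)\in\{1,\dots,\kappa\}\times\{1,\frac12,\dots,\frac1\kappa\}$, run Algorithm 2 independently $\ell$ times. Keep the pair with the smallest average loss.

None of these algorithms uses derivatives of $g_d$ or the constants in LHE. They make a bounded number of function evaluations and table look-ups per simulator call.

### 2.3 Theoretical guarantees

#### 2.3.1 The upper bound

Let $W_\ell$ be the output of a fresh call of Algorithm 2 after a pilot run of size $\ell$. Let $V_\ell$ be its variance and $K_\ell$ the expected cost of that call. Both include averaging over the pilot run.

**Theorem 2.1.** *Assume LHE with $p_0>2$. Then:*

- *$\mathbf E[W_\ell\mid\text{pilot run}]=\gamma_0$ for every $\ell$.*
- *The pilot run has expected cost at most $C\ell\kappa^C$.*
- *$\limsup_{\ell\to\infty}(V_\ell+K_\ell)\le2\sigma_*$, and hence $\limsup_{\ell\to\infty}V_\ell K_\ell\le\sigma_*^2$.*
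- *$V_\ell+K_\ell\le C$ for every $\ell$.*

*If $p_0=2$, the first three statements hold when Step 3 of Algorithm 3 is replaced by a suitable deterministic choice $(k_\ell,\eta_\ell)$, which may depend on the instance.*

The last statement shows that the estimator keeps the canonical rate uniformly over instances with bounded norms.

**Corollary 2.2.** *Under LHE, there is an unbiased estimator of $\gamma_0$ with rMSE at most $\varepsilon$ and total expected cost at most $(\sigma_*^2+o(1))\varepsilon^{-2}$.*

*Proof.* Run one pilot with $\ell=\lceil\varepsilon^{-1/2}\rceil$ and average $n=\lfloor V_\ell/\varepsilon^2\rfloor+1$ calls of Algorithm 2. Given the pilot, the calls are independent with mean $\gamma_0$. The average is therefore unbiased with variance $V_\ell/n\le\varepsilon^2$. Its expected cost is at most $C\ell\kappa^C+K_\ell+V_\ell K_\ell\varepsilon^{-2}$. ∎

After the pilot run, the calls can be made in parallel without communication.

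#### 2.3.2 The lower bound

An *algorithm* chooses each query from the previous answers and its own randomness. It may query any history at any depth, stop at a data-dependent time, and be biased.

An algorithm that always outputs one number is perfect at some instances, so a lower bound must involve a neighbourhood. Let $\mathcal N(\delta)$ consist of the simulators $\pi'$ such that, at every depth and history, $\pi_d'$ has a density in $[1-\delta,1+\delta]$ with respect to $\pi_d$. The functions $g_d$ are unchanged, and the target is the RNE under $\pi'$.

**Theorem 2.3.**

*(a) Assume LHE, and let $\delta_\varepsilon\in(0,1)$ satisfy $\delta_\varepsilon/\varepsilon\to\infty$. Suppose that for each $\varepsilon$ an algorithm has rMSE at most $\varepsilon$ at every $\pi'\in\mathcal N(\delta_\varepsilon)$. Then*
$$
\liminf_{\varepsilon\to0}\ \varepsilon^2\sup_{\pi'\in\mathcal N(\delta_\varepsilon)}\mathbf E_{\pi'}[\mathrm{cost}]\ \ge\ \sigma_*^2 .
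$$

*(b) Assume the hypotheses of Lemma 1.1(a) with $p>2$. With a suitable number of calls, the estimator of Corollary 2.2 is unbiased, has rMSE at most $\varepsilon$, and has expected cost at most $(\sigma_*^2+o(1))\varepsilon^{-2}$, uniformly over $\mathcal N(\varepsilon^{2/3})$.*

In the setting of (b), the minimax cost over $\mathcal N(\varepsilon^{2/3})$ is thus exactly $(\sigma_*^2+o(1))\varepsilon^{-2}$. Part (a) applies even to algorithms that are told $\pi$.

#### 2.3.3 Explicit simulators

Theorem 2.3 treats the simulator as a black box. When its random inputs are available, an ordinary square-integrable function can be integrated with variance $o(1/n)$ (Owen, 1997). The same holds at every depth.

**Corollary 2.4.** *Assume LHE. Suppose $y^{(d)}=F_d(y^{(0:d-1)},u^{(d)})$, where the $F_d$ are Borel and the $u^{(d)}$ are independent, uniform on a finite-dimensional unit cube, and observed. Then there is an unbiased estimator of $\gamma_0$ with rMSE at most $\varepsilon$ and expected cost $o(\varepsilon^{-2})$.*

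## 3 Examples

The calculations in this section are analytic; we report no simulations.

### 3.1 A toy example

Syed & Wang (2023, §3.1) take a Gaussian random walk with unit-variance steps and $y^{(0)}=\pi/2+Z$, where $Z$ is standard normal. Their functions are $g_0(z)=\sin(y^{(0)}+z)$, $g_1(z)=\sin(y^{(1)}-z)$ and $g_2=y^{(2)}$. Here $G_1=0$, $G_0=\cos Z$, $|A_2|=|\sin Z|$ and $\sigma_2=1$. Hence
$$
\sigma_*=(1-e^{-1})/\sqrt2+\mathbf E|\sin Z|\approx1.026 .
$$
The optimal cost is asymptotically about $1.05\,\varepsilon^{-2}$ simulator calls.

### 3.2 Dependence on the depth

If $|a_d|\le1$ and $|G_d|\le1$, then $\sigma_*^2\le(D+1)^2$. Equality holds for independent fair signs $y^{(d)}$ with $g_d(z)=y^{(d)}+z$ and $g_D=y^{(D)}$. If moreover $|a_d|\le\lambda<1$, then $\sigma_*^2\le(1-\lambda)^{-2}$ for every $D$.

For comparison, Theorem 2.2 of Syed and Wang requires geometric parameters $r_d=1-2^{-k_d}$ with $0<k_d-1<1/(2^{d+1}-1)$. This forces $0<2r_d-1<2^{-d}$, so on every instance one call of READ has expected cost at least
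$$
\prod_{d<D}\frac{r_d}{2r_d-1}>2^{D(D-3)/2}.
$$
Its variance is at least $\sigma_0^2$, because its conditional mean given $y^{(0)}$ is $G_0$.

### 3.3 Optimal stopping

Let $g_d(z)=\max\{f_d,z\}$ and $g_D=f_D$, with rewards $f_d(y^{(0:d)})\in L^p$ for some $p>2$. Put $\Gamma_d=|\gamma_{d+1}-f_d|$, and assume $\mathbf E\Gamma_d^{-c}<\infty$ for some $c>0$, however small. With $a_d=\mathbf 1\{\gamma_{d+1}>f_d\}$, the left side of (2) is at most
$$
|u|\mathbf 1\{|u|>\Gamma_d\}\le\Gamma_d^{-\beta}|u|^{1+\beta}.
$$
Lemma 1.1(b) therefore applies when $\beta^2\le\min\{c,1\}$.

Let $\theta$ be the optimal stopping time. Then $A_d=\mathbf 1\{\theta\ge d\}$, and $\sum_dA_d(G_d-\gamma_d)=f_\theta-\gamma_0$ is a sum of martingale differences. By Cauchy–Schwarz,
$$
\sigma_*^2\le\Big(\sum_d\mathbf EA_d\Big)\Big(\sum_d\mathbf E[A_d\sigma_d^2]\Big)=(1+\mathbf E\theta)\operatorname{Var}(f_\theta).
$$
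The right side is the product $VK$ of plain Monte Carlo for a user who already knows the optimal rule. To leading order, unbiased estimation without that knowledge costs no more.

## 4 Further discussions

The $o(1)$ terms depend on the instance and on $D$, and we prove no rate for them. The bound $\sigma_*^2\le(D+1)^2$ concerns the leading constant. It does not give cost polynomial in $D$ at a fixed $\varepsilon$.

Histograms were chosen because they are consistent for every distribution, and they will be slow in high dimension. Unbiasedness holds for any bounded guides, so other regression methods can be substituted without introducing bias.

The upper bound is proved uniformly over a neighbourhood only in the LBS case with $p>2$. In the other cases, including optimal stopping, it is proved at $\pi$ itself. A small perturbation of $\pi$ can destroy a margin condition.

## Appendix A Auxiliary results

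We use the Marcinkiewicz–Zygmund inequality (see Gut, 2005) and the inequality of von Bahr & Esseen (1965), often conditionally.

**Theorem A.1.** *Let $\bar X_n$ be the mean of $n$ independent copies of a centred variable $X$. Then $\|\bar X_n\|_p\le C_pn^{-1/2}\|X\|_p$ for $p\ge2$, and $\|\bar X_n\|_p\le2n^{1/p-1}\|X\|_p$ for $1\le p\le2$.*

**Proof of Lemma 1.1.** (a) Take $p_d=2^dp$, $\alpha_d=1$, $\rho_d=L/2$ and $a_d=g_d'(\gamma_{d+1})$. Then $t_d=p_{d+1}$ and $v_d=\infty$. Taylor's theorem gives (2) and the bounds
$$
|a_d|\le|g_d'(0)|+L|\gamma_{d+1}|,\qquad |G_d|\le|g_d(0)|+|g_d'(0)||\gamma_{d+1}|+L\gamma_{d+1}^2/2 .
$$
Since $\|\gamma_{d+1}\|_{p_{d+1}}\le\|G_{d+1}\|_{p_{d+1}}$, backward induction bounds all the required norms in terms of $L$ and the assumed norms.

(b) Backward induction gives $G_d\in L^p$, and $|a_d|\le L$. The left side of (2) is at most $\min\{2L|u|,\tilde\rho_d|u|^{1+\beta}\}$. For any $\alpha_d\in(0,\beta]$, (2) therefore holds with
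$$
\rho_d=(2L)^{1-\alpha_d/\beta}\tilde\rho_d^{\,\alpha_d/\beta}\in L^{\beta^2/\alpha_d}.
$$
Put $x_d=x_0(3\beta^{-2}+3)^d$, $\alpha_d=3x_d$ and $1/p_d=1/2-x_d$. Choose $x_0>0$ so small that $x_D\le\min\{\beta/3,\ 1/2-1/p\}$. Then $2<p_0<\dots<p_D\le p$, and $(1-\alpha_d)p_d=2(1-3x_d)/(1-2x_d)<2$. Finally,
$$
1/v_d\ge x_{d+1}-x_d-\alpha_d/2\ge\alpha_d/\beta^2,
$$
so $\rho_d\in L^{v_d}$. ∎

**Lemma A.2.** *Under LHE, Algorithm 1 has expected cost at most $k2^{D-d+1}$. Its output satisfies $\mathbf E[\hat G_d\mid y^{(0:d)}]=G_d$ and $\|\hat G_d\|_{p_d}\le C$. For $d<D$ we also have $\mathbf E[\bar Z_k\mid y^{(0:d)}]=\gamma_{d+1}$ and*
$$
\|\bar Z_k-\gamma_{d+1}\|_{p_{d+1}}\le Ck^{-1/2},\qquad
\|\hat G_d-G_d-a_d(\bar Z_k-\gamma_{d+1})\|_{p_d}\le Ck^{-(1+\alpha_d)/2}.\tag{5}
$$

*Proof.* We follow the induction of Syed and Wang, keeping track of $k$. The expected cost is $kc_d$, where $c_D=0$ and $c_d\le2(1+c_{d+1})$. Thus $c_d\le2^{D-d+1}-2$.

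The other claims are trivial for $d=D$. Assume them at depth $d+1$, and write $p=p_d$ and $\alpha=\alpha_d$. Extend the $Z_i$ to an infinite sequence independent of $N$. Given $y^{(0:d)}$, they are i.i.d. with mean $\gamma_{d+1}$. Theorem A.1 gives $\|\bar Z_i-\gamma_{d+1}\|_{p_{d+1}}\le Ci^{-1/2}$. By (3),
$$
\|g_d(\bar Z_i)-G_d-a_d(\bar Z_i-\gamma_{d+1})\|_p\le Ci^{-(1+\alpha)/2},\tag{6}
$$
and the same holds for $\bar Z_i'$. The affine terms cancel in $\Delta_j$, so $\|\Delta_j\|_p\le C(k2^j)^{-(1+\alpha)/2}$. Hence
$$
\mathbf E\Big|\frac{\Delta_N}{q_N}\Big|^p=\sum_{j\ge1}q_j^{1-p}\,\mathbf E|\Delta_j|^p\le Ck^{-p(1+\alpha)/2}\sum_{j\ge1}(j(j+1))^{p-1}2^{j(p(1-\alpha)/2-1)} .
$$
The series converges because $p(1-\alpha)<2$. With (6), this proves (5), and (3) then gives $\|\hat G_d\|_p\le C$.

Since $\sum_j\|\Delta_j\|_1<\infty$, the conditional expectations telescope:
$$
\mathbf E[\hat G_d\mid y^{(0:d)}]=\lim_{j\to\infty}\mathbf E[g_d(\bar Z_{k2^j})\mid y^{(0:d)}]\quad\text{in }L^1 .
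$$
By (3) and (6), the limit is $G_d$. ∎

**Lemma A.3.** *Grow the tree of Algorithm 2 with weights $w_d$ bounded above and away from zero. Give each node $y^{(0:d)}$ the score $f_d/w_d$, where $f_d(y^{(0:d)})\in L^2$. Let $U_D=f_D$ and $U_d=f_d+\mathbf E_{d+1}U_{d+1}$. Then*
$$
\mathbf ET=\sum_d\mathbf Ef_d,\qquad \mathbf E\nu=\sum_d\mathbf Ew_d,\qquad \operatorname{Var}T\le\sum_d\mathbf E[U_d^2/w_d].
$$

*Proof.* Let $T_d$ be the total score of the strict descendants of a node $y^{(0:d-1)}$, and set $T_{D+1}=U_{D+1}=0$. We show by backward induction that
$$
\mathbf E_dT_d=\frac{\mathbf E_dU_d}{w_{d-1}},\qquad \operatorname{Var}(T_d\mid y^{(0:d-1)})\le\frac1{w_{d-1}}\sum_{j=d}^D\mathbf E_d\frac{U_j^2}{w_j}.
$$
The variable $T_d$ is a sum of conditionally independent copies of $S=f_d/w_d+T_{d+1}$. Their number is conditionally independent of them, with mean $\lambda=w_d/w_{d-1}$ and variance at most $\lambda$. By induction, $\mathbf E[S\mid y^{(0:d)}]=U_d/w_d$, which gives the mean. The conditional variance of $T_d$ is at most
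$$
\lambda\,\mathbf E_dS^2=\lambda\,\mathbf E_d\big[U_d^2/w_d^2+\operatorname{Var}(T_{d+1}\mid y^{(0:d)})\big],
$$
and the induction hypothesis completes the step. Now take $d=0$. The formula for $\mathbf E\nu$ is the case $f_d=w_d$. ∎

The last lemma is a form of the universal consistency of histograms (Györfi et al., 2002).

**Lemma A.4.** *Let $X\in L^p$ with $1\le p<\infty$. Let $\hat f_\ell$ be the histogram of $X$ on $Y$, evaluated at an independent copy of $Y$. Then $\|\hat f_\ell\|_p\le\|X\|_p+C_p$, and $\hat f_\ell\to\mathbf E[X\mid Y]$ in $L^p$.*

*Proof.* Let $\mathcal F_\ell$ be generated by the cell containing $Y$, and let $f_\ell=\mathbf E[[X]_\kappa\mid\mathcal F_\ell]$. Then $\|f_\ell\|_p\le\|X\|_p$. The $\mathcal F_\ell$ increase to $\sigma(Y)$, and $[X]_\kappa\to X$ in $L^p$. By martingale convergence, $f_\ell\to\mathbf E[X\mid Y]$ in $L^p$.

Consider a cell of probability $\mu>0$ that receives $n$ samples. Given $n$, the mean of $(\hat f_\ell-f_\ell)^2$ on that cell is at most $2\kappa^2/(n+1)$. Since $n$ is binomial, $\mathbf E[1/(n+1)]\le1/(\ell\mu)$. Summing over at most $\sqrt\ell$ cells gives $\|\hat f_\ell-f_\ell\|_2^2\le2\kappa^2\ell^{-1/2}$. As $|\hat f_\ell-f_\ell|\le2\kappa$,
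$$
\|\hat f_\ell-f_\ell\|_p\le2\kappa\,\ell^{-1/(2\max\{p,2\})}.
$$
This is bounded in $\ell$ and tends to zero. ∎

## Appendix B Proof of Theorem 2.1

Let $J_\ell(k,\eta)$ be the expected loss of Algorithm 2 given the guides. In this appendix $\mathbf E_d$ also conditions on the guides.

**Unbiasedness and cost.** Condition on the guides and on $(k,\eta)$. By (3), $B_d\xi_d\in L^2$, so Lemma A.3 applies with $f_d=B_d\xi_d$. By Lemma A.2, $\mathbf E[\hat\zeta_d\mid y^{(0:d)}]=\zeta_d$. The means of $T$ and $Q$ are thus the two sums in (4), and $W$ has mean $\gamma_0$.

Step 2 of Algorithm 2 has expected cost at most $(\eta/k)(D+k2^{D+2})\le2^{D+3}\eta$. The conditional variance of $W$ is at most the conditional mean of $(W-m_0)^2$. For the pair $(\hat k,\hat\eta)$ that is finally used, this gives
$$
V_\ell+K_\ell\le\mathbf EJ_\ell(\hat k,\hat\eta).\tag{7}
$$

**Moment bounds.** Given the guides, $T$ and $Q$ are independent. Lemma A.3 yields
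$$
\mathbf EJ_\ell(k,\eta)\le\|\gamma_0-m_0\|_2^2+\sum_{d\le D}\mathbf E\Big[\frac{U_d^2}{w_d}+w_d\Big]+2^{D+3}\eta+\frac k\eta\Big(\sum_{d<D}\|B_d\hat\zeta_d\|_{p_0}\Big)^2.\tag{8}
$$
To bound the last term, write
$$
\hat\zeta_d=\zeta_d+(a_d-b_d)(\bar Z_k-\gamma_{d+1})+\{\hat G_d-G_d-a_d(\bar Z_k-\gamma_{d+1})\}.
$$
By (5) and Hölder's inequality,
$$
\|B_d\hat\zeta_d\|_{p_0}\le\Big(\prod_{j<d}\|b_j\|_{t_j}\Big)\Big(\|\zeta_d\|_{p_d}+Ck^{-1/2}\big(\|a_d-b_d\|_{t_d}+k^{-\alpha_d/2}\big)\Big).\tag{9}
$$
This holds both unconditionally and conditionally on the guides.

Now fix guides bounded by $\kappa$, as those of Algorithm 3 are, and fix $(k,\eta)$ on the grid of Step 3. Then $|b_d|\le\kappa$ and $1/\kappa\le w_d\le2\kappa^{D+1}$. Each node has at most $2\kappa^{D+2}$ children, so $\nu\le C\kappa^C$. With Lemma A.2, this proves the bound on the cost of the pilot run.

By (3), $\|\xi_d\|_{p_d}+\|\zeta_d\|_{p_d}\le C\kappa^C$. Embed the tree in a complete $2\kappa^{D+2}$-ary simulated tree, in which every branch has law $\pi$. Then $|T|$ is at most the sum of the absolute scores over the complete tree. Minkowski's inequality gives $\|T\|_{p_0}\le C\kappa^C$, and (9) gives the same bound for $Q$. With $r=\min\{p_0/2,2\}$ we obtain, conditionally on the guides,
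$$
\|\Lambda\|_r\le C\kappa^C.\tag{10}
$$

**The limit for fixed $(k,\eta)$.** By Lemma A.2, $X_d\in L^{p_d}$ and $\mathbf E_dX_d=\gamma_d$. The variable $X_d(X_d'-X_d'')$ is integrable, with conditional mean $\mathbf E_dG_d^2-\gamma_d^2=\sigma_d^2$. Lemma A.4 and the inequality $|s_d-\sigma_d|^2\le|s_d^2-\sigma_d^2|$ give, as $\ell\to\infty$,
$$
\|m_d-\gamma_d\|_{p_d}\to0,\qquad\|s_d-\sigma_d\|_2\to0,\qquad \|m_d\|_{p_d}+\|s_d\|_2\le C.\tag{11}
$$

Fix $(k,\eta)$ and define
$$
b_d^\circ=[\,k\{g_d(\gamma_{d+1}+1/k)-G_d\}\,]_k,\qquad B_d^\circ=\prod_{j<d}b_j^\circ .
$$
Continuity of $g_d$ gives $b_d\to b_d^\circ$ in probability. Since $|b_d|\le k$, the convergence holds in every $L^p$ with $p<\infty$. By (3) and (11), $\xi_d\to G_d-\gamma_d$ and $\zeta_d\to0$ in $L^{p_d}$.

It follows that $B_d\xi_d\to B_d^\circ(G_d-\gamma_d)$ in $L^2$. Each of these limits has mean zero under $\mathbf E_d$. Backward induction therefore gives $U_d\to B_d^\circ(G_d-\gamma_d)$ in $L^2$. Also $w_d\to|B_d^\circ|\sigma_d+\eta$ in $L^2$, and $1/w_d\le1/\eta$. Hence
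$$
\mathbf E\Big[\frac{U_d^2}{w_d}+w_d\Big]\longrightarrow\mathbf E\Big[\frac{(B_d^\circ\sigma_d)^2}{|B_d^\circ|\sigma_d+\eta}+|B_d^\circ|\sigma_d+\eta\Big]\le2\,\mathbf E[|B_d^\circ|\sigma_d]+\eta .
$$
Inserting this and (9) into (8) gives
$$
\limsup_{\ell\to\infty}\mathbf EJ_\ell(k,\eta)\le2\sum_{d\le D}\mathbf E[|B_d^\circ|\sigma_d]+C\eta+\frac{C\,\omega(k)^2}{\eta},\tag{12}
$$
where
$$
\omega(k)=\sum_{d<D}\Big(\prod_{j<d}\|b_j^\circ\|_{t_j}\Big)\big(\|a_d-b_d^\circ\|_{t_d}+k^{-\alpha_d/2}\big).
$$

By (2), $|b_d^\circ-a_d|\le\rho_dk^{-\alpha_d}+|[a_d]_k-a_d|$. Since $v_d\ge t_d$ and $t_d<\infty$, we get $b_d^\circ\to a_d$ in $L^{t_d}$ as $k\to\infty$. So $\omega(k)\to0$. Because $\sigma_d\in L^{p_d}$, Hölder's inequality also gives $\mathbf E[|B_d^\circ|\sigma_d]\to\mathbf E[|A_d|\sigma_d]$.

Choose first $\eta$ small and then $k$ large in (12). For every $i\ge1$ we obtain integers $k_i$ and $1/\eta_i$ with
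$$
\limsup_{\ell\to\infty}\mathbf EJ_\ell(k_i,\eta_i)<2\sigma_*+1/i.\tag{13}
$$

**Choice of $(k,\eta)$.** Suppose $p_0=2$. Choose $\ell_1<\ell_2<\cdots$ such that $\mathbf EJ_\ell(k_i,\eta_i)\le2\sigma_*+1/i$ for $\ell\ge\ell_i$. Use $(k_i,\eta_i)$ when $\ell_i\le\ell<\ell_{i+1}$, and $(1,1)$ when $\ell<\ell_1$. Then (7) gives the claim.

Suppose $p_0>2$, so that $r>1$. Let $\hat J_\ell$ be the average loss in Step 3. By (10) and Theorem A.1, summing over the $\kappa^2$ grid points gives
$$
\mathbf E\max_{k,\eta}|\hat J_\ell(k,\eta)-J_\ell(k,\eta)|\le C\kappa^C\ell^{1/r-1}.
$$
Since $(\hat k,\hat\eta)$ minimizes $\hat J_\ell$, every grid point satisfies
$$
\mathbf EJ_\ell(\hat k,\hat\eta)\le\mathbf EJ_\ell(k,\eta)+C\kappa^C\ell^{1/r-1}.\tag{14}
$$
Each $(k_i,\eta_i)$ lies on the grid for large $\ell$. By (13) and (14),
$$
\limsup_{\ell\to\infty}\mathbf EJ_\ell(\hat k,\hat\eta)\le2\sigma_*.\tag{15}
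$$
The third statement follows from (7) and $VK\le(V+K)^2/4$.

Finally, take $k=\eta=1$. Then $|b_d|\le1$ and $1\le w_d\le1+s_d$, so (3), (8), (9) and (11) give $\mathbf EJ_\ell(1,1)\le C$. The fourth statement follows from (7) and (14). ∎

## Appendix C Proof of Theorem 2.3

### Part (a)

**A least favourable family.** Let $\chi_d=\operatorname{sgn}(A_d)(G_d-\gamma_d)/\sigma_d$. Set $\chi_d=0$ at histories where $\sigma_d=0$, and on the null set of histories where these quantities are undefined. For a clipping level $c>0$ put
$$
\psi_d=[\chi_d]_c-\mathbf E_d[\chi_d]_c .
$$
At *every* history, $|\psi_d|\le2c$, $\mathbf E_d\psi_d=0$ and $\mathbf E_d\psi_d^2\le1$. For $|u|<1/(2c)$, let $\pi_d^u$ have density $1+u\psi_d$ with respect to $\pi_d$. Then $\pi^u\in\mathcal N(2c|u|)$.

**Derivative of the target.** The nested expectations under $\pi^u$ satisfy
$$
\gamma_D^u=\mathbf E_D[(1+u\psi_D)g_D],\qquad \gamma_d^u=\mathbf E_d[(1+u\psi_d)\,g_d(\gamma_{d+1}^u)].
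$$
Define $\dot\gamma_D=\mathbf E_D[\psi_DG_D]$ and $\dot\gamma_d=\mathbf E_d[\psi_dG_d+a_d\dot\gamma_{d+1}]$. We claim that $\gamma_d^u=\gamma_d+u\dot\gamma_d+o(u)$ in $L^{p_d}(\pi)$. This is exact for $d=D$. If it holds at $d+1$, then (3) gives $g_d(\gamma_{d+1}^u)=G_d+ua_d\dot\gamma_{d+1}+o(u)$ in $L^{p_d}$. The claim at $d$ follows because $\psi_d$ is bounded.

Unrolling the recursion, and using $\mathbf E_d\psi_d=\mathbf E_d[G_d-\gamma_d]=0$, we find
$$
\dot\gamma_0=\sum_d\mathbf E[A_d\psi_dG_d]=\sum_d\mathbf E\big[|A_d|\,\sigma_d\,\chi_d[\chi_d]_c\big].
$$
We have $\mathbf E_d\chi_d^2=1$ wherever $A_d\sigma_d\ne0$. By monotone convergence, $\dot\gamma_0\uparrow\sigma_*$ as $c\to\infty$.

**The information inequality.** Fix $c$ and $R>0$, and let $h=R\varepsilon$. For small $\varepsilon$, all $\pi^u$ with $|u|\le h$ lie in $\mathcal N(\delta_\varepsilon)$. Give $u$ the prior density
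$$
\varphi(u)=\frac{15}{16h}\Big(1-\frac{u^2}{h^2}\Big)^2\quad\text{on }[-h,h],\qquad\text{for which}\quad\int\frac{\varphi'^2}{\varphi}=\frac{10}{h^2}.
$$
Let $\hat\gamma$ be the output of the algorithm and $\tau$ its number of calls. Let $K$ be its worst expected cost over $\mathcal N(\delta_\varepsilon)$. We may assume $K<\infty$.

Stop the algorithm after at most $n$ calls. If $\tau\le n$, let $\hat\gamma_n$ be the projection of $\hat\gamma$ onto $[\gamma_0-h\dot\gamma_0,\gamma_0+h\dot\gamma_0]$. Otherwise let $\hat\gamma_n=\gamma_0$. Write $\psi^{(i)}$ for the value of the relevant $\psi_d$ at the $i$th query and its answer. Relative to $u=0$, the stopped transcript has likelihood and score
$$
\mathcal L_u=\prod_{i\le\tau\wedge n}(1+u\psi^{(i)}),\qquad S_u=\sum_{i\le\tau\wedge n}\frac{\psi^{(i)}}{1+u\psi^{(i)}} .
$$
Under $\pi^u$, each term of $S_u$ has conditional mean zero and conditional second moment at most $1/(1-2ch)$, whichever history is queried. Thus $\mathbf E^uS_u=0$ and $\mathbf E^uS_u^2\le K/(1-2ch)$.

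Since $\varphi(\pm h)=0$, integration by parts gives
$$
\int(\hat\gamma_n-\gamma_0-u\dot\gamma_0)\,\partial_u(\varphi\mathcal L_u)\,du=\dot\gamma_0\int\varphi\mathcal L_u\,du .
$$
Here $\partial_u(\varphi\mathcal L_u)=(\varphi'/\varphi+S_u)\varphi\mathcal L_u$. Take expectations under $\pi$ and apply Cauchy–Schwarz:
$$
\dot\gamma_0^2\le\Big(\frac K{1-2ch}+\frac{10}{h^2}\Big)\int\mathbf E^u(\hat\gamma_n-\gamma_0-u\dot\gamma_0)^2\,\varphi(u)\,du .
$$
Let $n\to\infty$. Bounded convergence applies because $\tau<\infty$ almost surely under each $\pi^u$. The projection only reduces the error, so the inequality holds with $\hat\gamma$ in place of $\hat\gamma_n$.

The rMSE of $\hat\gamma$ for $\gamma_0^u$ is at most $\varepsilon$, and $\sup_{|u|\le h}|\gamma_0^u-\gamma_0-u\dot\gamma_0|=o(\varepsilon)$. The integral is therefore at most $(1+o(1))\varepsilon^2$, and
$$
\liminf_{\varepsilon\to0}\varepsilon^2K\ge\dot\gamma_0^2-10/R^2 .
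$$
Let $R\to\infty$ and then $c\to\infty$. ∎

### Part (b)

Let $\delta=\varepsilon^{2/3}$ and $\ell=\lceil\varepsilon^{-1/2}\rceil$, with $\varepsilon<1$. The trajectory law of any $\pi'\in\mathcal N(\delta)$ has density at most $2^{D+1}$ with respect to $\pi$. Lemma 1.1(a) therefore applies to all these instances with common bounds. In particular, the estimator is unbiased under each $\pi'$, and (10) holds with a common constant and $r>1$.

Consider the pilot run followed by one call of Algorithm 2, and define
$$
\bar V(\pi')=\mathbf E_{\pi'}(W_\ell-m_0)^2,\qquad \bar K(\pi')=\mathbf E_{\pi'}[\nu+2^{D+3}\hat\eta].
$$
These bound the variance and the expected cost of that call. By (15), $\bar V(\pi)+\bar K(\pi)\le2\sigma_*+o(1)$.

Couple the runs under $\pi$ and $\pi'$ by sharing the internal randomness and maximally coupling each answer until the first disagreement. Each call disagrees with conditional probability at most $\delta$. The expected number of calls is at most $C\ell\kappa^C$, so the two runs differ with probability at most $C\delta\ell\kappa^C$. By (10) and Hölder's inequality,
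$$
|\bar V(\pi')-\bar V(\pi)|+|\bar K(\pi')-\bar K(\pi)|\le C\kappa^C(\delta\ell)^{1-1/r}.
$$
This tends to zero because $\delta\ell=O(\varepsilon^{1/6})$. Consequently
$$
\sup_{\pi'}\bar V(\pi')+\sup_{\pi'}\bar K(\pi')\le2\sigma_*+o(1).
$$
Average $\lfloor\sup_{\pi'}\bar V(\pi')/\varepsilon^2\rfloor+1$ calls and argue as in Corollary 2.2. ∎

## Appendix D Proof of Corollary 2.4

Regard $u^{(0:D)}$ as the underlying process. It satisfies LHE with the same $G_d$, $\gamma_d$ and $a_d$. Change Step 2 of Algorithm 3 as follows. Let $m_d^+$ be the histogram of $X_d$ on $u^{(0:d)}$, and set
$$
m_d=\int m_d^+\,du^{(d)},\qquad s_d=0 .
$$
The integral is a finite sum and needs no simulator calls. In the definition of $\xi_d$, subtract $m_d^+$ in place of $m_d$.

Since $B_d$ does not depend on $u^{(d)}$, the value of $\mathbf E[B_d\xi_d]$ is unchanged. So (4), unbiasedness and the bounds (7)–(10) still hold. By Lemma A.4, $m_d^+\to G_d$ in $L^{p_d}$, and hence $m_d\to\gamma_d$ in $L^{p_d}$.

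For fixed $(k,\eta)$ we now have $w_d=\eta$, while $\xi_d\to0$ and $U_d\to0$ in $L^2$. Thus (12) holds without its first term. The rest of Appendix B gives $V_\ell+K_\ell\to0$, and the proof of Corollary 2.2 gives expected cost $o(\varepsilon^{-2})$. ∎
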